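# Sparsification and MST in the Congested Clique with One-Bit Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic constant-round algorithm for the minimum spanning forest problem in the congested clique in which every message is a single bit. The nodes have commonly known identifiers $0,\dots,n-1$, each node outputs its own incident forest edges, and the weights are integers of at most $n^{1-\varepsilon}$ bits for any constant $\varepsilon>0$. The main tool is a sparsification that never transmits a weight: using only the order of the edges at each node, it finds in $O(k)$ one-bit rounds a set of $O(n^{1+1/2^k}\log^3 n)$ edges containing the forest. We also show that weights of $\omega(n)$ bits rule out deterministic constant-round algorithms, and that the orders alone cannot guarantee fewer than $\frac12 n\log_2 n$ edges when $n$ is a power of two.

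## 1 Introduction

**Bandwidth in the congested clique.** In the *congested clique* [16], $n$ nodes communicate in synchronous rounds over a complete network, and each node starts with its incident edges in a weighted graph $G=(V,E)$. With the usual bandwidth of $O(\log n)$ bits per link and round, the complexity of minimum spanning tree (MST) is settled. The deterministic $O(\log\log n)$ bound of Lotker et al. [16] was followed by randomised algorithms taking $O(\log\log\log n)$ [10], $O(\log^* n)$ [8] and $O(1)$ rounds [12], and then by the deterministic $O(1)$-round algorithm of Nowicki [17].

These algorithms use the bandwidth in two ways: a message can carry a weight, and a node can receive a whole spanning forest in constant rounds. Neither holds in the *one-bit clique*, where each node may send one bit to each other node per round. Throughout, $V=\{0,\dots,n-1\}$, and every node knows which link leads to which node. To *compute* an edge set means that every node learns which of its own edges belong to it.

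For $O(\log n)$-bit weights, simulating Nowicki's algorithm in the one-bit clique takes $O(\log n)$ rounds, and we know of no better published bound. Jurdziński and Nowicki [11] studied the total number of bits per link, and observed that $\Omega(\log n)$ bits are necessary if the nodes must learn the entire forest. Pai and Pemmaraju [18] proved that deterministic connectivity needs $\Omega(\log n)$ rounds if each node must send the same bit to everyone. Neither lower bound applies to our setting. The closest sublogarithmic result is due to Assadi, Sun and Weinstein [2], who solve unweighted connectivity in $O(\log\log n)$ randomised rounds of massively parallel computation with $n/\operatorname{polylog} n$ memory per machine.

**Sparsification without weights.** Korhonen [13] showed that $O(k)$ rounds of the usual model suffice to reduce a graph to $O(n^{1+1/2^k})$ edges while keeping its minimum spanning forest (MSF). His algorithm splits the vertices into blocks and ships all weighted edges between two blocks to one node. Already its first step thus moves every weight in the graph, which for a dense graph is more than the one-bit clique can carry in constant rounds.

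We ask how much of the weights such a sparsification has to see. The answer is that it needs only comparisons that the nodes can make on their own inputs. Ties between weights are always broken lexicographically by the endpoints, so the MSF is unique.

**Theorem 1.** *Suppose that each node is given only the list of its incident edges, sorted by weight. For every integer $k\ge1$, a set of $O(n^{1+1/2^k}\log^3 n)$ edges containing the MSF can be computed deterministically in $O(k)$ rounds of the one-bit clique.*

The weights in Theorem 1 may be arbitrary real numbers. Once the graph is sparse, we can afford to sort the surviving weights even if they are very long. This leads to our main result.

**Theorem 2.** *Let $\varepsilon>0$ be a constant. If the weights are integers of at most $n^{1-\varepsilon}$ bits, then the MSF can be computed deterministically in $O(1)$ rounds of the one-bit clique.*

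In particular, each link carries $O(1)$ bits during the entire execution. The logarithmic bandwidth in the algorithms of [12, 17] is therefore unnecessary when nodes output only their own edges. Both theorems are close to their limits.

**Theorem 3.**

*(a) If $n$ is a power of two, there are sorted edge lists for which every edge set guaranteed to contain the MSF has at least $\frac12 n\log n$ edges.*

*(b) For $n,W\ge4$, every deterministic MSF algorithm for $W$-bit weights needs $\Omega(W/n)$ rounds of the one-bit clique.*

Thus the size in Theorem 1 is within a factor $O(\log^2 n)$ of optimal after $O(\log\log n)$ rounds, and the exponent $1-\varepsilon$ in Theorem 2 cannot be raised above $1$. We do not know whether Theorem 2 extends to $n$-bit weights, or whether the lists alone give $n\operatorname{polylog} n$ edges in constant rounds.

## 2 Routing with One-Bit Messages

All logarithms are base two, and in the upper bounds we assume that $n$ exceeds a suitable constant. A *word* is a string of $O(\log n)$ bits, and we write $N=\lceil n/\log n\rceil$. A node can broadcast a word in two rounds by sending its $i$th bit to node $i$, which forwards it to everyone.

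The following lemma takes the place of Lenzen's routing protocol [15]. Its ingredients are standard; see [7, 15] for part (a) and [9] for part (d).

**Lemma 4.** *Each of the following tasks takes $O(1)$ deterministic rounds of the one-bit clique.*

*(a) Delivering messages whose sources, destinations and lengths are globally known, if each node sends and receives $O(n)$ bits.*

*(b) Sorting, if each node holds at most $c$ records of $O(n/c)$ bits, where $n^\delta\le c=O(n)$ for a constant $\delta>0$. Node $i$ receives the records in positions $ic,\dots,(i+1)c-1$.*

*(c) Delivering words to arbitrary destinations, if each node sends and receives $O(N)$ words.*

*(d) Grouping $O(N)$ words per node by a key, numbering the words of each group in sorted order, and attaching to each word a word-sized sum, minimum or bitwise OR over its group.*

*Proof.* (a) View the bits as the edges of a bipartite multigraph from senders to receivers. By Kőnig's theorem it has a proper edge colouring with $O(n)$ colours, and all nodes compute the same one. Relay each bit of colour $i$ through node $i \bmod n$. Every link carries $O(1)$ bits in each of the two hops.

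(b) We use Leighton's columnsort [14]. If $b$ divides $a$ and $a\ge 2(b-1)^2$, it sorts $ab$ records in four stages, each of which sorts disjoint groups of $a$ records, interleaved with fixed permutations.

Pad the input with maximal dummy records to a power of two $M$ with $nc\le M<2nc$. Take $b=2^{\lfloor(\log M-1)/3\rfloor}$ and $a=M/b\le 2M^{2/3}$, and recurse on the groups. After a constant number of levels, depending on $\delta$, the groups have at most $c$ records. In each of the resulting $O(1)$ stages, spread the groups evenly over the nodes and sort them locally. Each node holds $O(c)$ records, and all movements are fixed in advance, so (a) applies.

(c) Let $c=\Theta(N)$ bound the number of words sent or received by a node. Each node adds $c$ dummy words addressed to itself. Sort by destination, with real words before dummies, and keep only the first $c$ words for each destination. A word is among these exactly when the word $c$ positions earlier is absent or has another destination, which can be checked using (a). Sort again. The words for node $v$ now occupy positions $vc,\dots,(v+1)c-1$, and (a) delivers them.

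(d) Sort by key. At each node, only the first and the last key can be shared with other nodes. Counts and aggregates for these keys are passed up and down a tree of fan-in $\lceil\sqrt n\rceil$ and depth two, using (c). ∎

## 3 MST Sparsification Without Weights

Call an edge *redundant* if its endpoints are joined by a path of lighter edges in the input graph. The MSF consists of exactly the non-redundant edges, so any set of redundant edges can be deleted at once. In this section, the nodes use only their sorted edge lists.

Theorem 1 follows by iterating the next lemma, which roughly takes the square root of the average degree.

**Lemma 5.** *Let $U\subseteq V$ be a globally known set of $p$ vertices, and let $H$ be a subgraph of $G$ on $U$ with at most $pD$ edges, where $D\ge1$. If each node knows its edges in $H$, then in $O(1)$ rounds we can delete redundant edges from $H$ so that*
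$$O\Bigl(p\,\bigl(\sqrt D+D/n^{1/4}\bigr)\log^{3/2}n\Bigr)$$
*edges remain.*

Indeed, start with $D=n$. Up to logarithmic factors, three applications reduce $D$ to $n^{3/4}$, $n^{1/2}$ and $n^{1/4}$, so afterwards $D\le\sqrt n$. From then on $D/n^{1/4}\le\sqrt D$, and each application replaces $D$ by at most $A\sqrt D$, where $A=\Theta(\log^{3/2}n)$. In other words, it takes the square root of $D/A^2$. After $k$ further applications, the number of edges is
$$O\bigl(p\,n^{1/2^k}\log^3 n\bigr). \tag{1}$$
The case $U=V$ is Theorem 1.

To prove Lemma 5, we need two ways of finding redundant edges. The first replaces the local MSF computation of [13] when a node knows the order of the edges at every vertex of a subgraph. Its proof runs the classical telephone gossip process [3], with the edges as calls.

**Lemma 6.** *Given a subgraph on $b$ vertices and the order of the edges at each vertex, one can delete redundant edges so that at most $\frac12 b\log b$ edges remain.*

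*Proof.* For an edge $e$ and an endpoint $u$, let $R_u(e)$ be the set of vertices reachable from $u$ by a possibly empty walk in the subgraph whose edges are lighter than $e$ and appear in decreasing order. This set is determined by comparisons between adjacent edges. If $e=uv$ and $R_u(e)\cap R_v(e)\ne\emptyset$, then $e$ is redundant, and we delete it.

To count the other edges, start with $K_v=\{v\}$ for every $v$ and process all edges in increasing order of weight. When processing $uv$, replace both $K_u$ and $K_v$ by their union. A decreasing walk can use the heaviest edge so far only as its first edge. Hence, by induction, $K_u=R_u(e)$ and $K_v=R_v(e)$ just before $e=uv$ is processed.

The sum $\sum_v\log|K_v|$ starts at $0$, never decreases, and is at most $b\log b$. A surviving edge unites disjoint sets, say of sizes $x$ and $y$, and so increases the sum by $\log\bigl((x+y)^2/(xy)\bigr)\ge2$. ∎

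A node of high degree cannot reveal its order in constant rounds, as the order may take $\Theta(n\log n)$ bits to describe. The second tool therefore uses only a constant number of bits per vertex pair. Its deletion rule, which keeps one edge from a vertex to each cluster, resembles the spanner construction of Baswana and Sen [5].

**Lemma 7.** *Consider a subgraph on a known set of $b\ge2$ vertices, each of which knows its sorted edge list, and a coordinator with no input. By exchanging four messages of $O(b)$ bits each with the coordinator, the vertices can delete redundant edges so that $O(b^{3/2}\sqrt{\log b})$ edges remain.*

*Proof.* Adding isolated vertices, assume that $b$ is a power of two. For $0\le j\le\log b$, let $N_j(v)$ be the set of other endpoints of the $2^j$ lightest edges at $v$, or of all its edges if there are fewer.

The *level of $uv$ at $v$* is the least $j$ with $u\in N_j(v)$. The *level* of $uv$ is the smaller of its levels at $u$ and at $v$. Its *owner* is the endpoint attaining this minimum, with ties broken by identifier. A vertex owns at most one edge of level $0$ and at most $2^{j-1}$ edges of level $j\ge1$. Write $q_j=b/2^{j-1}$. The protocol has the following steps.

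1. Each vertex $v$ sends all sets $N_j(v)$ to the coordinator.
2. For each $j\ge1$, the coordinator labels the vertices $u$ with $|N_{j-1}(u)|=2^{j-1}$ greedily. In step $i=1,2,\dots$, it picks a vertex $x$ that lies in $N_{j-1}(u)$ for as many unlabelled such $u$ as possible, and gives these the label $c_j(u)=i$. It then tells each $v$ which edges $v$ owns. For each owned edge $vu$ of level $j\ge1$, it also sends $c_j(u)$.
3. Each vertex keeps its owned edge of level $0$, if any. Among its other owned edges, it keeps the lightest one for each combination of level and label. It reports the kept edges as a $b$-bit vector.
4. The coordinator sends each vertex the $b$-bit vector of its surviving edges.

*Correctness.* Suppose that $v$ drops $vu'$ in favour of a lighter edge $vu$ with the same level $j$ and the same label. Then there is a vertex $x\in N_{j-1}(u)\cap N_{j-1}(u')$. Both edges have level $j$, so $v$ belongs to neither of these sets. Hence $x\ne v$, the edge $ux$ is lighter than $uv$, and $u'x$ is lighter than $u'v$. All edges of the path $v,u,x,u'$ are thus lighter than $vu'$, which is redundant.

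*Number of edges.* Each set $N_{j-1}(u)$ considered in step 2 contains a $1/q_j$ fraction of all vertices. By averaging, each greedy step labels at least a $1/q_j$ fraction of the vertices still to be labelled. At most $b(1-1/q_j)^i$ vertices therefore have a label greater than $i$, which gives
$$\max_u c_j(u)\le q_j\ln b+1 \qquad\text{and}\qquad \sum_u c_j(u)\le bq_j. \tag{2}$$
The numbers $q_j$ are $2,4,\dots,b$. Splitting the following sum at $q_j=\sqrt{b/\ln b}$, we see that each vertex keeps at most
$$1+\sum_j\min\{b/q_j,\;q_j\ln b+1\}=O\bigl(\sqrt{b\log b}\bigr)$$
of its owned edges.

*Message lengths.* There are at most $(eb/2^j)^{2^j}$ vertex sets of size at most $2^j$. Step 1 thus takes at most $\sum_j\bigl(2^j\log(eb/2^j)+1\bigr)=O(b)$ bits.

In step 2, the owned edges are given by a $b$-bit vector, and $v$ knows their levels. The labels follow in order of neighbour identifier, in a prefix-free code that spends at most $2\log(2c)$ bits on label $c$. Suppose that $v$ owns $y\ge1$ edges of level $j$. By (2) and the concavity of the logarithm, their labels take at most $2y\log(2bq_j/y)$ bits. This expression is increasing on the range $y\le b/q_j$, so it is at most $2(b/q_j)\log(2q_j^2)$. The sum over $j$ is $O(b)$. ∎

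We now combine the two tools. Edges at high-degree vertices are handled on pairs of blocks, as in [13]. For the other edges we choose the pieces by sorting, which plays the role of Nowicki's adaptation [17] of the block partition to sparse graphs.

*Proof of Lemma 5.* Let $X$ be the set of vertices of degree greater than $N$ in $H$, and let $h=|X|$. One round makes $X$ globally known, and
$$h\le 2pD/N\le 2D\log n.$$

*Edges meeting $X$.* Assume $h\ge1$ and let $s=\min\{h,\lceil\sqrt n\rceil\}$. Split each of $X$ and $U\setminus X$ into as few blocks of size at most $s$ as possible. This gives blocks $S_1,\dots,S_\ell$ with $\ell\le3p/s$, of which at most $2h/s$ lie in $X$. For $i\le j$, let $H_{ij}$ be the graph on $S_i\cup S_j$ formed by the edges of $H$ with one end in $S_i$ and the other in $S_j$.

Run Lemma 7 in parallel on all $H_{ij}$ for which at least one of the two blocks lies in $X$. There are at most $6hp/s^2$ such instances, and we spread their coordinators evenly over the $n$ nodes. As a vertex, a node takes part in at most $\ell$ instances and exchanges $O(\ell s)=O(n)$ bits. As a coordinator, it serves at most $\lceil 6h/s^2\rceil$ instances and exchanges $O(h+s^2)=O(n)$ bits.

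After padding all messages to a common length $O(s)$, the pattern is globally known, so Lemma 4(a) applies. The number of surviving edges is
$$O\Bigl(\frac{hp}{s^2}\,s^{3/2}\sqrt{\log n}\Bigr)=O\Bigl(p\bigl(\sqrt h+h/n^{1/4}\bigr)\sqrt{\log n}\Bigr),$$
which is within the claimed bound.

*Edges avoiding $X$.* Count these edges and broadcast their number $m$; assume $m\ge1$. Let $g=\lceil\sqrt{m/N}\,\rceil$. Since $m\le pD$ and $m\le pN/2$, we have $g=O(\sqrt{D\log n})$ and $g\le p$. Proceed as follows.

1. For each such edge $uv$ with $u<v$, node $v$ sends to $u$ the position of the edge in the list of $v$. Node $u$ forms a record containing $u$, $v$ and the positions in both lists.
2. Sort the records by their first endpoint, and cut the sequence into *slabs* of $gN$ consecutive records. There are at most $g$ slabs.
3. Sort the records by slab and then by second endpoint, with $N$ records per node. The records at one node form a *piece*, and each slab consists of at most $g$ pieces.
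4. Each node applies Lemma 6 to its piece and sends every surviving edge to its two endpoints.

All vertices involved have degree at most $N$. Each node therefore handles $O(N)$ words in each step, and Lemma 4 applies.

Consecutive slabs share at most one first endpoint, so the numbers of distinct first endpoints in the slabs sum to at most $p+g$. The corresponding sum over the pieces is at most $g(p+g)$. Similarly, within each of the at most $g$ slabs, the numbers of distinct second endpoints in the pieces sum to at most $p+g$.

The vertex counts of all pieces thus sum to at most $2g(p+g)\le4gp$. By Lemma 6, at most $2gp\log n=O(p\sqrt D\log^{3/2}n)$ edges survive. ∎

## 4 MST in Constant Rounds

We prove Theorem 2 in three stages. First we replace the weights by short ranks. Then we contract MSF edges until at most $N$ vertices remain. At that point the one-bit clique can simulate the usual congested clique on the remaining vertices. Decreasing $\varepsilon$ only strengthens the theorem, so we assume $\varepsilon\le1/2$.

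**Lemma 8.** *Under the assumptions of Theorem 2, we can find in $O(1)$ rounds a set $E^*\subseteq E$ containing the MSF, together with the rank by weight of every edge within $E^*$. These are stored as $O(n^\varepsilon)$ words per node.*

*Proof.* Initially a weight is known only to the two endpoints of its edge, and a node can send only $O(n^\varepsilon)$ weights of the maximum length in constant rounds. We therefore assign each edge of $E^*$ to an endpoint so that no node gets more than $n^\varepsilon$ edges.

Fix $k$ with $1/2^k<\varepsilon/2$. Starting with $U=V$ and $H=G$, repeat the following phase.

1. Delete redundant edges from $H$ so that at most $\frac12|U|\,n^{\varepsilon/2}$ remain. By (1), this takes $O(k)$ rounds.
2. Let $U'$ be the set of vertices whose degree is now greater than $n^\varepsilon$, and make it globally known.
3. Move each edge with an endpoint outside $U'$ from $H$ to $E^*$, assigning it to the smallest such endpoint. Replace $U$ by $U'$.

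Since $|U'|\le|U|\,n^{-\varepsilon/2}$, no edges are left after $\lceil2/\varepsilon\rceil$ phases. A node is assigned edges only in the phase in which it leaves $U$, so it gets at most $n^\varepsilon$ of them. Every edge outside $E^*$ is redundant.

Each node now forms a record of $O(n^{1-\varepsilon})$ bits for each assigned edge, containing its weight and endpoints. Sort the records by Lemma 4(b) with $c=\lceil n^\varepsilon\rceil$, and replace each weight by the position of its record. ∎

From now on, an edge is stored as one word containing its rank, its current endpoints and its original endpoints. After every contraction we remove loops, all but the lightest of any parallel edges, and isolated vertices. Let $r=\lceil\log^{1/3}n\rceil$.

The next lemma assigns tuples of blocks to nodes, rather than pairs. Such tuples were used for subgraph detection by Dolev, Lenzen and Peled [7], and for following short paths in small space by Barnes et al. [4]. We combine them with truncated runs of Prim's algorithm and contraction towards sampled centres, as in [1, 6].

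**Lemma 9.** *Let $H$ be a simple graph on $p$ vertices from $V$, with no isolated vertices and with distinct word-sized weights, stored as $O(N)$ words per node. In $O(1)$ rounds we can find and contract a subset of the MSF of $H$ so that at most $4p/r$ vertices remain.*

*Proof.* Let $t=r^2$. The *run* from a vertex $v$ starts with the set $\{v\}$ and repeatedly extends it along the lightest edge leaving it. It stops when the set has $t$ vertices or no edge leaves it. By the cut property, every edge of the run is in the MSF.

Let $P(v)$ be the final set. Call $v$ *large* if $|P(v)|=t$, and *small* otherwise. For a small vertex, $P(v)$ is its whole component, so the vertices of a component are either all large or all small.

*Computing the runs.* Let $L(v)$ list the $t$ lightest edges at $v$, or all of them if there are fewer. Since $H$ is simple, the lightest edge leaving a set of fewer than $t$ vertices appears in the list of its endpoint in that set. The run from $v$ is therefore determined by the lists of the vertices in $P(v)$.

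Split $V$ into $\ell=t^2\lceil\log n\rceil$ blocks of size at most $\lceil n/\ell\rceil$. The number of $t$-tuples of blocks is
$$\ell^t=2^{O(\log^{2/3}n\,\log\log n)}=n^{o(1)},$$
so each tuple can be given to a different node.

1. Deliver $L(v)$ to node $v$, using Lemma 4(c) and (d).
2. Node $v$ sends $L(v)$ to every tuple containing the block of $v$.
3. The node of a tuple simulates the run from each vertex of $H$ in its blocks, and abandons a run if it leaves these blocks. It sends each completed run to its starting vertex.

In steps 2 and 3, a vertex exchanges $O(t\ell^t)=O(N)$ words, and a tuple exchanges $O(t^2\lceil n/\ell\rceil)=O(N)$ words. Some tuple covers $P(v)$, so every vertex $v$ learns its run in $O(1)$ rounds.

*Choosing centres.* Let $q$ be a prime with $t\lceil\log n\rceil\le q\le2t\lceil\log n\rceil$. Let $f_v$ be the polynomial over $\mathbb F_q$ whose coefficients are the binary digits of $v$. For a seed $\sigma=(x,\alpha,\beta)\in\mathbb F_q^3$, define
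$$Z_\sigma=\bigl\{v:\ \alpha f_v(x)+\beta\in\{0,\dots,\lceil q/r\rceil-1\}\bigr\}.$$
A large vertex $v$ is a *centre* if $v\in Z_\sigma$ or $P(v)\cap Z_\sigma=\emptyset$. A small vertex is a centre if it is the least vertex of its component. For every seed, each set $P(v)$ contains a centre.

For a uniformly random seed, each vertex lies in $Z_\sigma$ with probability $\theta=\lceil q/r\rceil/q\in[1/r,2/r]$. For $u\ne v$, we have $f_u(x)=f_v(x)$ with probability at most $\lceil\log n\rceil/q\le1/t$. Conditioned on any other value of $x$, the memberships of $u$ and $v$ are independent. Thus both lie in $Z_\sigma$ with probability at most $\theta^2+\theta/t$.

For a large vertex $v$, the variable $|P(v)\cap Z_\sigma|$ therefore has mean $t\theta$ and variance at most $2t\theta$. By Chebyshev's inequality, it is zero with probability at most $2/(t\theta)\le2/r$. Hence some seed gives at most $4p/r$ large centres.

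There are only $q^3\le n$ seeds, so we give each to a different node. In one round, every vertex tells every such node whether it would be a large centre for that seed. The counts are sent to node $0$, which broadcasts a best seed. One more round makes the set of centres globally known.

*Contracting.* Each vertex $v$ cuts its run at the first centre $z(v)$ that the run reaches, where $z(v)=v$ if $v$ is a centre. Let $F_0$ be the union of the shortened runs. This is a subset of the MSF, and it connects $v$ to $z(v)$.

Let $\widehat H$ be the multigraph obtained from $H$ by identifying all centres. Each edge of $F_0$ is the lightest edge leaving a set that contains no centre, so it also lies in the MSF of $\widehat H$. A path in $F_0$ between two distinct centres would give a cycle in that forest. Each component of $F_0$ thus contains exactly one centre, and $z(v)$ names the component of $v$.

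Using Lemma 4(d), replace each current endpoint $v$ by $z(v)$, and remove loops and heavier parallel edges. The centres of small components become isolated, so at most $4p/r$ vertices remain. Each node $v$ keeps the fewer than $t$ edges of its shortened run for the output. ∎

*Proof of Theorem 2.* Apply Lemma 8, and then apply Lemma 9 four times. The resulting graph $H$ has at most $256n/r^4\le N$ vertices. The MSF of $G$ consists of the contracted edges and the MSF of $H$.

Make the vertex set of $H$ globally known, and pad it with isolated vertices to size $N$. Deliver to each vertex its fewer than $N$ incident edges by Lemma 4(c). Nowicki [17, Theorem 2.1] gives a deterministic algorithm that computes the MSF of an $N$-vertex graph with $O(\log N)$-bit weights in $O(1)$ rounds of the $N$-node congested clique with $O(\log N)$-bit messages. One round of that model is a fixed pattern with $O(N\log N)=O(n)$ bits per node. By Lemma 4(a), we can simulate the whole algorithm in $O(1)$ rounds.

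Every MSF edge of $G$ is now stored somewhere with its original endpoints, and each node stores $O(N)$ such edges. It remains to inform the endpoints, which may have more than $N$ forest edges each. Split the $n$-bit vector of forest neighbours of each vertex into at most $N$ segments of $\lceil\log n\rceil$ bits. Every stored edge sets one bit in one segment of each endpoint. Assemble the non-zero segments by bitwise OR using Lemma 4(d), and deliver them using Lemma 4(c). ∎

## 5 Lower Bounds

*Proof of Theorem 3.* (a) Let $G$ be the hypercube of dimension $d=\log n$, which has $\frac12 n\log n$ edges. Let every vertex list its edges in the order of their directions $1,\dots,d$. We show that each edge lies in the MSF for some weights consistent with these lists.

Let $e$ have direction $i$, and let $Q$ be the subcube containing $e$ that is spanned by directions $1,\dots,i$. Give $e$ weight $i$, and give each edge of $Q$ of direction $j<i$ weight $j$. Give every other edge weight $d+j$, where $j$ is its direction. At every vertex, the weights increase with the direction. The edges of direction $i$ form a cut, and $e$ is the unique lightest edge of this cut, so $e$ is in the MSF.

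(b) Let Alice and Bob hold $(W-2)$-bit integers $x$ and $y$. Take a cycle on four vertices $a,b,c,d$, leave all other vertices isolated, and set
$$w(bc)=0,\qquad w(da)=1,\qquad w(ab)=2x+2,\qquad w(cd)=2y+3.$$
The edge $ab$ is in the MSF exactly when $x\le y$.

Alice can simulate $a$ and $b$, and Bob can simulate all other nodes, by exchanging at most $4n$ bits per round. A $T$-round algorithm thus lets both of them decide whether $x\le y$ with at most $4nT+1$ bits. The pairs $(x,x)$ form a fooling set of size $2^{W-2}$ for this problem, so $4nT+1\ge W-2$. ∎

## References

[1] A. Andoni, Z. Song, C. Stein, Z. Wang and P. Zhong. Parallel graph connectivity in log diameter rounds. In *Proc. FOCS*, 2018. arXiv:1805.03055.

[2] S. Assadi, X. Sun and O. Weinstein. Massively parallel algorithms for finding well-connected components in sparse graphs. In *Proc. PODC*, 2019. arXiv:1805.02974.

[3] B. Baker and R. Shostak. Gossips and telephones. *Discrete Mathematics* 2, 1972.

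[4] G. Barnes, J. F. Buss, W. L. Ruzzo and B. Schieber. A sublinear space, polynomial time algorithm for directed $s$-$t$ connectivity. *SIAM Journal on Computing* 27, 1998.

[5] S. Baswana and S. Sen. A simple and linear time randomized algorithm for computing sparse spanners in weighted graphs. *Random Structures & Algorithms* 30, 2007.

[6] S. Behnezhad, L. Dhulipala, H. Esfandiari, J. Łącki, V. Mirrokni and W. Schudy. Massively parallel computation via remote memory access. In *Proc. SPAA*, 2019. arXiv:1905.07533.

[7] D. Dolev, C. Lenzen and S. Peled. "Tri, tri again": Finding triangles and small subgraphs in a distributed setting. In *Proc. DISC*, 2012.

[8] M. Ghaffari and M. Parter. MST in log-star rounds of congested clique. In *Proc. PODC*, 2016.

[9] M. T. Goodrich, N. Sitchinava and Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. In *Proc. ISAAC*, 2011.

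[10] J. W. Hegeman, G. Pandurangan, S. V. Pemmaraju, V. B. Sardeshmukh and M. Scquizzato. Toward optimal bounds in the congested clique: Graph connectivity and MST. In *Proc. PODC*, 2015.

[11] T. Jurdziński and K. Nowicki. MSF and connectivity in limited variants of the congested clique. arXiv:1703.02743, 2017.

[12] T. Jurdziński and K. Nowicki. MST in $O(1)$ rounds of congested clique. In *Proc. SODA*, 2018. arXiv:1707.08484.

[13] J. H. Korhonen. Deterministic MST sparsification in the congested clique. arXiv preprint, May 2016.

[14] T. Leighton. Tight bounds on the complexity of parallel sorting. *IEEE Transactions on Computers* C-34, 1985.

[15] C. Lenzen. Optimal deterministic routing and sorting on the congested clique. In *Proc. PODC*, 2013.

[16] Z. Lotker, B. Patt-Shamir, E. Pavlov and D. Peleg. Minimum-weight spanning tree construction in $O(\log\log n)$ communication rounds. *SIAM Journal on Computing* 35, 2005.

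[17] K. Nowicki. A deterministic algorithm for the MST problem in constant rounds of congested clique. In *Proc. STOC*, 2021. arXiv:1912.04239.

[18] S. Pai and S. V. Pemmaraju. Connectivity lower bounds in broadcast congested clique. In *Proc. FSTTCS*, 2020. arXiv:1905.09016.
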